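# The Price of Look-Ahead for Differential Privacy with Bias-Control Limited Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bias-Control Limited (BCL) source is a Santha-Vazirani (SV) source of bias $\delta$ in which an adversary may also set $b$ bits. Yao and Li proposed a rounded Laplace mechanism for it, in response to the question of Dodis et al. (CRYPTO'12) whether differential privacy survives on sources weaker than SV. An intervention in a BCL source sees only earlier bits. We determine what happens when it may also see all later bits.

For all $0<\delta<1$ and $b\ge1$, accurate pure differential privacy remains possible, but it requires heavy-tailed noise or many coins. Consider counting mechanisms that read their coins in order and use at most $n$ uniform coins in expectation, whatever the database size. We prove that their error tails cannot decay faster than polynomially. The best exponent $a$ in a tail bound $O(t^{-a})$ valid for the whole source is
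$$\Big(\frac{\ln 2}{8}+o(1)\Big)\frac{n}{\delta b}\qquad\text{as }\delta\to0\text{ and }n/b\to\infty ,$$
and an explicit mechanism attains this asymptotic value. With the other parameters fixed, exponential tails on databases of $N$ records cost $\Theta(N)$ coins, even for $b=1$. Without the bias, or without the look-ahead, they cost $O(1)$ coins.

## 1 Introduction

Differential privacy [DMNS06] is usually analyzed under the assumption that the mechanism has fair and independent coins. A standard model of imperfect coins is the Santha-Vazirani (SV) source [SV86], where each bit may have a bias of up to $\delta$ that depends on the earlier bits. No nearly fair bit can be extracted from it. Nevertheless, Dodis, López-Alt, Mironov and Vadhan [DLMV12] showed that a rounded Laplace mechanism is private and accurate on this source. Their mechanism keeps two useful features of Laplace noise: its error has exponential tails, and its expected number of coins does not depend on the database size. They asked whether less structured sources also suffice.

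Yao and Li [YL15] took up this question for the Bias-Control Limited (BCL) source of Dodis [Dod01], which adds to the bias the $b$ interventions of Lichtenstein, Linial and Saks [LLS89]. Their mechanism is again a rounded Laplace mechanism. On the negative side, Dodis and Yao [DY15] showed that for fixed $\delta>0$ the expected error must be exponential in $b$.

In all these works the adversary must set a bit before the later bits exist. This restriction is hard to justify when coins are collected in a buffer and can be altered there. In the study of extractors, bad bits that depend on later bits are a classical model, known as non-oblivious bit-fixing [BL85, KZ06]. We call the corresponding relaxation the *look-ahead BCL source*.

QUESTION. *How far do the guarantees sought for BCL sources extend when interventions can look ahead?*

**Our Results and Techniques.**

Bounded expected error extends, while the Laplace shape of the noise does not extend at bounded cost. As in [DLMV12, YL15], mechanisms read their coins from left to right and the adversary is computationally unbounded. Throughout, $0<\delta<1$ and $b\ge1$. The lower bounds concern the Hamming weight query.

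- *If a purely private mechanism uses at most $n$ uniform coins in expectation on databases of every size, then it cannot have tails $O(t^{-a})$ with $a>O_\delta(\lceil n/b\rceil)$. This holds for every finite privacy parameter (Theorem 1).*
- *We construct an explicit purely private mechanism for the look-ahead source. For fixed $\delta$ it can have privacy parameter $\xi\le 1$, expected error $2^{O(b)}\xi^{-O(1)}$, and $O(b)$ expected coins (Theorem 3).*
- *The tail exponents in these two results agree, including the leading constant, as $\delta\to0$ and $n/b\to\infty$ (Corollary 1).*
- *With the other parameters fixed, exponential tails on $N$ records need $\Omega(N)$ coins, even if privacy is allowed an exponentially small additive error. Conversely, $O(N)$ coins suffice (Theorems 2 and 4).*

For the lower bounds, we track the probability of a rare output separately for each short prefix of the coins. Look-ahead lets the adversary compare two nearby prefixes, and bias lets it suppress all the others. As the true answer changes, the probability at one prefix can then grow only at a rate set by its neighbors. A prefix on which the mechanism has already halted contributes nothing, and this limits the growth to a polynomial whose degree is proportional to the distance from such a prefix.

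The construction follows the same picture. Large errors are triggered by long codewords, and a codeword received with more errors must be longer to have the same effect. The influence of a codeword therefore fades gradually with the number of flipped bits.

## 2 Preliminaries

Logarithms are to base 2. We write $\mathrm{dist}$ for Hamming distance and $\mathrm{dist}_i$ for the distance on the first $i$ positions. A source is a set of distributions on infinite bit strings. The uniform distribution is $U$, and $\mathcal U=\{U\}$. Put
$$p=\frac{1+\delta}2,\qquad q=\frac{1-\delta}2,\qquad c=\log\frac1p,\qquad s_0=\log\frac1q,\qquad s=\frac{s_0}{c}.$$
Thus $p^s=2^{-s_0}=q$, and $s>s_0>1$ for $\delta>0$.

**Definition 1.** ([SV86, Dod01]) *The source $\mathcal{SV}(\delta)$ consists of the distributions in which each bit, given any values of the earlier bits, is 1 with probability in $[q,p]$. In $\mathcal{BCL}(\delta,b)$, up to $b$ bits along each sequence may instead be determined by the earlier bits.*

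**Definition 2.** *The look-ahead BCL source $\mathcal{LA}(\delta,b)$ consists of the distributions of all $R$ that can be coupled with some $X$ whose distribution is in $\mathcal{SV}(\delta)$, so that $\mathrm{dist}(X,R)\le b$ always holds.*

*Remark 1.* We have $\mathcal{BCL}(\delta,b)\subseteq\mathcal{LA}(\delta,b)$. Indeed, replacing each intervened bit of $R$ by a fresh fair bit gives an SV sequence $X$.

A mechanism $M(D;\mathbf r)$ reads $\mathbf r$ from left to right and outputs an integer. It must halt with probability 1 under each distribution in the source. For the Hamming weight query we consider families $\{M_N\}_{N\ge1}$, where $M_N$ takes $D\in\{0,1\}^N$. Databases are neighbors if they differ in one record.

**Definition 3.** *A mechanism is $(\mathcal R,\xi,\eta)$-differentially private if for all neighbors $D,D'$, all $Z\subseteq\mathbb Z$ and all $R$ with distribution in $\mathcal R$,*
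$$\Pr[M(D;R)\in Z]\le(1+\xi)\Pr[M(D';R)\in Z]+\eta .$$
*The pure case $\eta=0$ is called $(\mathcal R,\xi)$-differential privacy.*

**Definition 4.** *A family has $(\mathcal R,a)$-tails if there is a constant $C$ such that*
$$\Pr\big[|M_N(D;R)-\mathrm{wt}(D)|\ge t\big]\le Ct^{-a}$$
*for all $N$, $D$, $t>0$ and all distributions in $\mathcal R$. It has exponential tails under $\mathcal R$ if the same holds with a bound $Ce^{-t/\rho}$, for constants $C,\rho>0$.*

**Definition 5.** *The coin cost of a mechanism or family is the supremum, over its inputs, of the expected number of coins that it reads under $U$.*

We will use one elementary estimate repeatedly.

**Lemma 1.** *Let $0<\lambda<1$ and $P=p+q\lambda$. Given any prefix of a $\delta$-SV sequence, its next $k$ bits lie within distance $e$ of a fixed string with probability at most $\lambda^{-e}P^k$.*

*Proof.* Each bit disagrees with the string with conditional probability at least $q$. Hence $\mathbb E[\lambda^{\mathrm{dist}}]\le P^k$, and Markov's inequality applies. □

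## 3 Lower Bounds for Look-Ahead BCL Sources

In this section, $D_y=1^y0^{N-y}$, and $M(y;\mathbf r)$ stands for $M_N(D_y;\mathbf r)$.

**Theorem 1.** *Let $0<\delta<1$, $b\ge1$ and $\xi\ge0$. Let $\{M_N\}$ be $(\mathcal{LA}(\delta,b),\xi)$-differentially private. For some $n>0$, assume one of the following.*

*(i) The coin cost is at most $n$. In this case put $j=\lceil n/(4b)\rceil$.*

*(ii) On every input, some coin sequence makes the mechanism halt within $n$ coins. In this case put $j=\lceil n/(2b)\rceil$.*

*If the family has $(\mathcal{SV}(\delta),a)$-tails, then $a\le js/(s-1)$. If it has $(\mathcal U,a)$-tails, then $a\le js_0/(s_0-1)$. In particular, it does not have exponential tails, even under $\mathcal U$.*

**Theorem 2.** *For all $0<\delta<1$, $\xi\ge0$ and $\gamma>0$, there is $\gamma'>0$ such that the following holds for all large $N$. Let $M$ be $(\mathcal{LA}(\delta,1),\xi,2^{-\gamma N})$-differentially private on $\{0,1\}^N$, with*
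$$\Pr[M(0;U)\ge N/2]\le2^{-\gamma N}\quad\text{and}\quad\Pr[M(N;U)\ge N/2]\ge\tfrac12 .$$
*Then the coin cost of $M$ is at least $\gamma'N$.*

Exponential tails under $\mathcal U$ imply the two displayed conditions for some $\gamma>0$ and all large $N$.

We treat both kinds of tails together. Let $(\mathcal N,\sigma)$ be either $(\mathcal{SV}(\delta),s)$ or $(\mathcal U,s_0)$, and put $\varphi(T)=\sup_{\nu\in\mathcal N}\nu(T)$. Call a set of coin sequences *open* if each of its members has a finite prefix all of whose extensions lie in the set.

The first lemma says that bias can make a rare event polynomially rarer. Tree inductions of this kind are standard for SV sources (see [SV86, BEG15]).

**Lemma 2.** *For every open $T$ there is $\nu\in\mathcal{SV}(\delta)$ with $\nu(T)\le\varphi(T)^\sigma$.*

*Proof.* First let $T$ depend on the first $k$ bits, and use induction on $k$. The case $k=0$ is trivial. Fixing the first bit gives two sets, with $\varphi$-values $x\ge x'$. Then $\varphi(T)=\theta x+(1-\theta)x'$, where $\theta=p$ if $\mathcal N=\mathcal{SV}(\delta)$ and $\theta=1/2$ if $\mathcal N=\mathcal U$. In both cases $\theta^\sigma=q$.

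Give probability $q$ to the branch of value $x$, and continue inductively in both branches. This gives $\nu(T)\le qx^\sigma+px'^\sigma$. The function $x'\mapsto(qx^\sigma+px'^\sigma)^{1/\sigma}$ is convex on $[0,x]$, and its values at the endpoints are $\theta x$ and $x$. It is therefore at most $\theta x+(1-\theta)x'$.

A general open $T$ is an increasing union of sets $T_k$ that depend on $k$ bits. Take $\nu_k$ for $T_k$, and pass to a subsequence along which all next-bit probabilities converge. The limit $\nu$ lies in $\mathcal{SV}(\delta)$. Since $\nu_{k'}(T_k)\le\varphi(T)^\sigma$ for $k'\ge k$, we get $\nu(T_k)\le\varphi(T)^\sigma$ for every $k$. □

Now fix an $(\mathcal{LA}(\delta,b),\xi,\eta)$-differentially private $M$, a set $Z$ of outputs and a length $m$. Put $\Lambda=1+\xi$. For $\mathbf u\in\{0,1\}^m$ define
$$T_{\mathbf u}(y)=\{\mathbf x: M(y;\mathbf{ux})\in Z\},\qquad \alpha_{\mathbf u}(y)=\varphi(T_{\mathbf u}(y)),\qquad A(y)=\max_{\mathbf u}\alpha_{\mathbf u}(y).$$
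The sets $T_{\mathbf u}(y)$ are open. A uniform prefix followed by a distribution in $\mathcal N$ is again in $\mathcal N$, so
$$\Pr[M(y;U)\in Z]\le A(y)\le2^m\sup_{\nu\in\mathcal N}\Pr_{\mathbf r\leftarrow\nu}[M(y;\mathbf r)\in Z].\tag{1}$$

**Lemma 3.** *If $\mathrm{dist}(\mathbf u,\mathbf u')\le2b$ and $0\le y<N$, then*
$$\alpha_{\mathbf u}(y+1)\le\alpha_{\mathbf u}(y)+\Lambda\,\alpha_{\mathbf u'}(y)+\Lambda2^m\big(A(y)^\sigma+\eta\big).$$

*Proof.* Choose $\mathbf v$ within distance $b$ of both $\mathbf u$ and $\mathbf u'$. Let $\nu\in\mathcal N$ and $\Delta=T_{\mathbf u}(y+1)\setminus T_{\mathbf u}(y)$.

Define an SV sequence $X=\mathbf{wx}$ as follows. The prefix $\mathbf w\in\{0,1\}^m$ is uniform. If $\mathbf w=\mathbf v$, draw $\mathbf x$ from $\nu$. Otherwise draw $\mathbf x$ from the distribution that Lemma 2 gives for $T_{\mathbf w}(y)$. Set
$$R=\begin{cases}\mathbf{ux}&\text{if }\mathbf w=\mathbf v\text{ and }\mathbf x\in\Delta,\\ \mathbf u'\mathbf x&\text{if }\mathbf w=\mathbf v\text{ and }\mathbf x\notin\Delta,\\ X&\text{if }\mathbf w\ne\mathbf v.\end{cases}$$
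The distribution of $R$ is in $\mathcal{LA}(\delta,b)$. In the first case the output lies in $Z$ on input $y+1$ but not on input $y$. Hence
$$\Pr[M(y+1;R)\in Z]\ge2^{-m}\nu(\Delta),\qquad\Pr[M(y;R)\in Z]\le2^{-m}\alpha_{\mathbf u'}(y)+A(y)^\sigma .$$
Privacy gives $\nu(\Delta)\le\Lambda\alpha_{\mathbf u'}(y)+\Lambda2^m(A(y)^\sigma+\eta)$. Finally, $\nu(T_{\mathbf u}(y+1))\le\alpha_{\mathbf u}(y)+\nu(\Delta)$. Take the supremum over $\nu$. □

Say that $\mathbf h\in\{0,1\}^m$ *halts at $y$* if, on input $y$ and coins beginning with $\mathbf h$, the mechanism halts within $m$ coins. In that case $\alpha_{\mathbf h}(y)\in\{0,1\}$.

**Proposition 1.** *Let $I=\{y_0,\dots,y_0+t\}\subseteq\{0,\dots,N\}$, $H\subseteq\{0,1\}^m$ and $\beta>0$. Suppose that*

*(1) every string in $\{0,1\}^m$ is within distance $2bj$ of $H$;*

*(2) each $\mathbf h\in H$ halts at some point among any $g$ consecutive points of $I$;*

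*(3) $A(y_0)\le\beta$, $2^{m+1}\eta\le\beta$ and $A(y_0+t)\ge1/2$.*

*Then $2^{m+2}K\beta^{1-1/\sigma}>1$, where*
$$K=2(1+\Lambda)^g\sum_{l=0}^j\binom tl\Lambda^l .$$

*Proof.* Suppose not. Then $\beta<1$, $K\beta<1/2$ and $(K\beta)^\sigma\le2^{-m-2}\beta$. In particular,
$$2^m\big((K\beta)^\sigma+\eta\big)\le\beta .$$
We show by induction that $A(y_0+i)\le K\beta$ for $0\le i\le t$, which contradicts the last condition in (3). The case $i=0$ is given.

Assume the claim for all indices below $i$, and put $x_{\mathbf u}(k)=1+\alpha_{\mathbf u}(y_0+k)/\beta$. Then $x_{\mathbf u}(0)\le2$. For $k<i$ and $\mathrm{dist}(\mathbf u,\mathbf u')\le2b$, Lemma 3 gives
$$x_{\mathbf u}(k+1)\le x_{\mathbf u}(k)+\Lambda x_{\mathbf u'}(k).\tag{2}$$

If $\mathbf h\in H$ halts at $y_0+k$ with $k<i$, then $\alpha_{\mathbf h}(y_0+k)\le K\beta<1$, so $x_{\mathbf h}(k)=1$. Every index $k\le i$ is at most $g$ steps after such an index or after 0. Inequality (2) with $\mathbf u=\mathbf u'=\mathbf h$ therefore gives
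$$x_{\mathbf h}(k)\le2(1+\Lambda)^g\qquad(k\le i).$$

For $d\ge1$, a string within distance $2bd$ of $H$ is within distance $2b$ of a string that is within distance $2b(d-1)$ of $H$. Induction on $d$ and $k$, using inequality (2) and Pascal's rule, now yields
$$x_{\mathbf u}(k)\le2(1+\Lambda)^g\sum_{l=0}^d\binom kl\Lambda^l\qquad\big(k\le i,\ \mathrm{dist}(\mathbf u,H)\le2bd\big).$$
Taking $d=j$ and $k=i$ gives $A(y_0+i)\le K\beta$. □

*Proof of Theorem 1.* We first choose $m$ so that, for all $N$ and $y$, every $\mathbf u\in\{0,1\}^m$ is within distance $2bj$ of a string that halts at $y$. Under (ii), take $m=\lceil n\rceil\le 2bj$.

Under (i), take $m>n$ so large that $(n/2)/(1-n/m)<2bj+1$. Let $\mathbf r$ be uniform, let $\tau$ be the number of coins read, and let $Y=\mathrm{dist}_{\min(\tau,m)}(\mathbf r,\mathbf u)$. Each coin that is read disagrees with $\mathbf u$ with conditional probability $1/2$, so $\mathbb E Y\le n/2$. Also $\Pr[\tau\le m]\ge1-n/m$. Thus some $\mathbf r$ has $\tau\le m$ and $Y\le2bj$. The string $r_1\dots r_\tau u_{\tau+1}\dots u_m$ is as required.

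The halting strings may vary with $y$. We deal with this by the argument of Brown's lemma [Bro71]. Color each pair $(N,y)$ by its set of halting strings. There are finitely many colors. Let $\mathcal C$ be an inclusion-minimal set of colors such that arbitrarily long intervals of values $y$, each for some $N$, use only colors in $\mathcal C$. Pick $H\in\mathcal C$. By minimality, there is $g$ such that no interval of $g$ points uses only colors in $\mathcal C\setminus\{H\}$. Hence for every $t$ there are $N$ and $I=\{y_0,\dots,y_0+t\}$ satisfying conditions (1) and (2) of Proposition 1, with $m$, $g$ and $j$ independent of $t$.

Take $Z=\{z:z\ge y_0+t/2\}$ and $\beta=2^mC(t/2)^{-a}$, where $C$ is the constant of the $(\mathcal N,a)$-tails and we may assume $a>0$. By inequality (1), condition (3) holds for large $t$. Since $K=O(t^j)$, Proposition 1 gives $t^{\,j-a(1-1/\sigma)}=\Omega(1)$ as $t\to\infty$. Therefore $a\le j\sigma/(\sigma-1)$. □

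*Proof of Theorem 2.* Let $\theta\in(0,1/4)$ be a small constant, and suppose that the coin cost is at most $\theta^2N$. Put $m=\lceil\theta N\rceil$. For each $y$, Markov's inequality shows that at most a $\theta$ fraction of $\{0,1\}^m$ fails to halt at $y$. So some $\mathbf h$ fails to halt at no more than $\theta(N+1)$ values of $y$.

Apply Proposition 1 with $\mathcal N=\mathcal U$, $I=\{0,\dots,N\}$, $Z=\{z\ge N/2\}$, and
$$H=\{\mathbf h\},\qquad j=m,\qquad g=\lfloor\theta(N+1)\rfloor+1,\qquad\beta=2^{m+1-\gamma N}.$$
Condition (3) follows from inequality (1). For large $N$ we have $\log K=O_\xi(\theta\log(1/\theta))\,N$, so the conclusion becomes
$$\gamma(1-1/s_0)\le O_\xi\big(\theta\log(1/\theta)\big).$$
This is false when $\theta$ is small enough in terms of $\delta$, $\xi$ and $\gamma$. Take $\gamma'=\theta^2$. □

*Remark 2.* The adversary need not choose the positions adaptively. If $\mathrm{dist}(\mathbf u,\mathbf u')\le b$, we can take $\mathbf v=\mathbf u$ in Lemma 3, and then only $b$ positions fixed in advance are ever altered. For this smaller source, the same proofs give Theorem 1 with $j$ doubled, and Theorem 2 unchanged.

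## 4 Accurate and Private Mechanisms with Look-Ahead BCL Sources

We now construct a mechanism that asymptotically meets Theorem 1. It depends on the database only through the true answer $y\in\mathbb Z$, so it applies to every integer query of sensitivity 1.

### 4.1 Explicit Construction

Fix $0<\delta<1$, an integer $J\ge1$ and a real number $a$ with
$$0<a<\frac{Jc}{s(s-1)}-1.\tag{3}$$
Until the end of the proof of Theorem 3, implied constants depend only on $\delta$, $J$ and $a$.

For $\lambda\in(0,1)$ put $P=p+q\lambda$, $\hat c=\log(1/P)$ and $\hat s=s_0/\hat c$, so that $P^{\hat s}=q$. Choose $\lambda$ so small that (3) also holds with $\hat c,\hat s$ in place of $c,s$. Put
$$\varepsilon=\frac{\hat s-1}J,\qquad\theta_i=1+i\varepsilon,\qquad B=2^\kappa,\qquad w=\Big\lceil\frac{(a+1)\kappa}{\hat c}\Big\rceil .$$
Here $\kappa\ge b+2$ is a sufficiently large constant integer multiple of $b$, so that
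$$BP^w\le B^{-a}\le\tfrac12,\qquad P^\kappa q^{-\varepsilon w}\le\tfrac12,\qquad(w+2)\lambda^{-2Jb}P^w\le\tfrac12.\tag{4}$$
The middle condition can be met because its left side is $P^{\kappa-\varepsilon\hat sw}$ and $\varepsilon\hat s(a+1)/\hat c<1$.

Since $w\ge(1+a)\kappa$, for $\kappa/b$ large the greedy Gilbert-Varshamov construction also gives a code
$$E:\{0,\dots,B-1\}\cup\{\bot\}\to\{0,1\}^w$$
of minimum distance greater than $4Jb$. For $\ell\in\mathbb Z$ and $k\ge0$, define the *word*
$$W(\ell,k)=0^w\,E(\ell_0)\cdots E(\ell_{k-1})\,E(\bot),$$
where $\ell_0,\dots,\ell_{k-1}$ are the base-$B$ digits of $\ell\bmod B^k$, least significant first.

A coin sequence *matches* a word if its prefix of the same length is within distance $(2J-1)b$ of the word. Two different words carry different codewords in some common block, so at most one word is matched.

Let $L=2^m$, where $m\ge1$ will be chosen in Proposition 2.

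**The mechanism $M(y;\mathbf r)$:**

**Step 1** *Read $\mathbf r$ until it matches a word or can no longer match any. In the latter case go to Step 3. If it matches $W(\ell,k)$, define its grade as the least $i\ge0$ for which the distance is at most $(2i+1)b$. Thus $i\le J-1$. Define its scale as $d=\lfloor k/\theta_i\rfloor$.*

**Step 2** *Let $\Theta$ be the integer written by the $m+\kappa d-1$ coins that follow the word. If some $z\equiv L\ell\pmod{LB^k}$ satisfies $|z-y|\le\Theta$, output $z$ and halt.*

**Step 3** *Let $V$ be the integer written by the first $m$ coins of $\mathbf r$. Output $L\lfloor(y+V)/L\rfloor$.*

The value $z$ in Step 2 is unique, since $2\Theta<LB^d\le LB^k$. The output of Step 3 is at distance less than $L$ from $y$.

*Remark 3.* Integers are written with the most significant bit first. Steps 2 and 3 each need only compare such an integer with a known threshold. They read only the coins needed for this comparison, which under $U$ is at most 2 in expectation.

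### 4.2 Concrete Results for Differential Privacy and Utility

**Theorem 3.** *Let $\delta,J,a$ be as in (3). For all $b\ge1$ and $0<\xi\le1$ there is a choice of $m$ for which $M$ is $(\mathcal{LA}(\delta,b),\xi)$-differentially private, has coin cost at most $4Jb+3$, and satisfies*
$$\Pr[|M(y;R)-y|\ge t]\le(\rho/t)^a,\qquad\rho=2^{O(b)}\xi^{-O(1)},$$
*for all $y\in\mathbb Z$, all $t>0$ and all distributions in $\mathcal{LA}(\delta,b)$.*

For every $\delta<1$ we may take $a=2$ and $J$ large, which gives expected error at most $2\rho$.

The idea of the proof is to compare coin sequences on which the outputs for $y$ and $y\pm1$ differ with sequences whose output no $b$ flips can change. A match below the last grade can be extended to a slightly longer match of the second kind. A match of the last grade is so long that it is rare enough to be bounded directly.

Below, $(X,R)$ is any pair as in Definition 2.

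**Lemma 4.** *Let $z=L\ell$, and let $d\ge0$ be an integer with $|z-y|\le LB^d$. Let $0\le i<J$ and $k'=\lceil\theta_i(d+1)\rceil$. Suppose that $X$ begins with a string within distance $2ib$ of $W(\ell,k')$, followed by $b+1$ ones. Then $M(y;R)=z$. In particular,*
$$\Pr[M(y;R)=z]\ge q^{(d+3)w+b+1}.\tag{5}$$

*Proof.* The sequence $R$ matches $W(\ell,k')$ with grade at most $i$, so its scale is at least $d+1$. One of the first $b+1$ bits of $\Theta$ is 1. Hence
$$\Theta\ge2^{m+\kappa(d+1)-b-2}\ge LB^d,$$
and Step 2 outputs $z$. For (5), take $i=0$. The word then has length $(d+3)w$, and each prescribed bit of $X$ has conditional probability at least $q$. □

**Proposition 2.** *For some $m=\log(1/\xi)/\hat c+O(b)$, the mechanism is $(\mathcal{LA}(\delta,b),\xi)$-differentially private.*

*Proof.* All outputs are multiples of $L$. Fix $z=L\ell$ and $|y-y'|=1$, and put
$$G=\Pr[M(y';R)=z],\qquad\pi=\Pr[M(y;R)=z\ne M(y';R)].$$
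We prove that $\pi\le2^{O(b)}P^mG$. Since $\Pr[M(y;R)=z]\le G+\pi$, the proposition follows. Recall that $w=O(b)$.

*Case 1: $|z-y|<L$.* Then $|z-y'|\le L$, and (5) gives $G\ge2^{-O(b)}$.

Step 3 distinguishes $y$ from $y'$ for only one value of $V$. By Lemma 1, this value has probability at most $\lambda^{-b}P^m$.

Step 2 distinguishes them only if $\Theta$ equals the distance from $\{y,y'\}$ to the residue class of the matched word. Fix a word with $k$ digits and a grade. For this event, $X$ must be within distance $2Jb$ of the word, and its next $m+\kappa d-1$ bits must be within distance $b$ of a fixed string. By Lemma 1, the probability is at most
$$\lambda^{-(2J+1)b}P^{kw+m+\kappa d-1}.\tag{6}$$
There are $B^k$ such words and $J$ grades, and $BP^w\le1/2$. Summing over $k$ gives $\pi\le2^{O(b)}P^m$, which suffices.

*Case 2: $|z-y|\ge L$.* On input $y$, only Step 2 can output $z$. So the event defining $\pi$ requires that $R$ match some $W(\ell,k)$ and that $\Theta=|z-y|=|z-y'|-1$.

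Let $\pi_{k,i}$ be the probability that this happens with given $k$ and grade $i$, and let $d=\lfloor k/\theta_i\rfloor$. If $\pi_{k,i}>0$, then $|z-y'|\le LB^d$, so Lemma 4 applies to $y'$ and $d$. We claim that
$$\pi_{k,i}\le2^{O(b)}P^m\big(P^\kappa q^{-\varepsilon w}\big)^dG.\tag{7}$$

First let $i<J-1$. Let $F$ be the event that the first $(k+1)w$ bits of $X$ are within distance $2(i+1)b$ of the corresponding bits of $W(\ell,k)$. A match of grade $i$ implies $F$, and the coins of $\Theta$ come later. By Lemma 1,
$$\pi_{k,i}\le\Pr[F]\,\lambda^{-b}P^{m+\kappa d-1}.$$
Put $k'=\lceil\theta_{i+1}(d+1)\rceil$. Since $\theta_id\le k<\theta_i(d+1)$, we have $0<k'-k\le\varepsilon d+\hat s+1$. The words $W(\ell,k)$ and $W(\ell,k')$ agree on their first $(k+1)w$ bits. Suppose that $F$ occurs and that $X$ continues with the remaining $(k'-k+1)w$ bits of $W(\ell,k')$ and then $b+1$ ones. Lemma 4, with $i+1$ in place of $i$, gives $M(y';R)=z$. Therefore
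$$G\ge\Pr[F]\,q^{(\varepsilon d+\hat s+2)w+b+1},$$
and (7) follows.

Now let $i=J-1$. Then $k\ge(\hat s-\varepsilon)d$, so
$$P^{kw}\le q^{dw}P^{-\varepsilon dw}\le q^{dw}q^{-\varepsilon dw}.$$
Bounding $\pi_{k,i}$ by (6) and $G$ by (5) again gives (7).

For each $i$ and $d$ there are at most $\hat s+1$ values of $k$. By (4), summing (7) gives $\pi\le2^{O(b)}P^mG$. □

**Proposition 3.** *The mechanism halts with probability 1 under every distribution in $\mathcal{LA}(\delta,b)$, has coin cost at most $4Jb+3$, and satisfies*
$$\Pr[|M(y;R)-y|\ge t]\le2\lambda^{-2Jb}(L/t)^a\qquad(t>0).$$

*Proof.* For $k\ge0$, Step 1 enters block number $k+2$ only if the first $k+1$ blocks of $R$ are within distance $(2J-1)b$ of $0^w$ followed by $k$ digit codewords. By Lemma 1 and (4), this has probability at most
$$B^k\lambda^{-2Jb}P^{(k+1)w}\le\lambda^{-2Jb}P^wB^{-ak}.\tag{8}$$
This tends to 0, so the mechanism halts with probability 1.

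The tail bound is trivial for $t<L$. An error of at least $t\ge L$ must come from Step 2, with $LB^k>t$. Summing (8) over these $k$ proves the bound.

Under $U$, Step 1 abandons the first block once it has seen $(2J-1)b+1$ ones. So this block costs at most $2(2J-1)b+2$ coins in expectation. Each later block that is entered costs at most $w+2$ coins in expectation, including a possible Step 2. By (8) and (4), these blocks contribute at most 1 in total. Step 3 needs a prefix of expected length at most 2. The sum is at most $4Jb-2b+5\le4Jb+3$. □

Theorem 3 follows from Propositions 2 and 3, with $\rho=L(2\lambda^{-2Jb})^{1/a}$. □

**Corollary 1.** *Fix $0<\xi\le1$, and let $0<\delta<1$, $b\ge1$ and $n\ge3$. Let $a^*$ be the supremum of all $a\ge0$ for which some $(\mathcal{LA}(\delta,b),\xi)$-differentially private family for the Hamming weight query has coin cost at most $n$ and $(\mathcal{LA}(\delta,b),a)$-tails. Then*
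$$\Big\lfloor\frac{n-3}{4b}\Big\rfloor\frac{c}{s(s-1)}-1\ \le\ a^*\ \le\ \Big\lceil\frac n{4b}\Big\rceil\frac s{s-1}.$$
*Consequently, for $\delta\le1/2$ and $n\ge b$,*
$$a^*=\frac{\ln2}8\cdot\frac n{\delta b}\cdot\big(1\pm O(\delta+b/n)\big).$$

*Proof.* The upper bound is Theorem 1, since $\mathcal{SV}(\delta)\subseteq\mathcal{LA}(\delta,b)$. If the lower bound is positive, it follows from Theorem 3 with $J=\lfloor(n-3)/(4b)\rfloor$. Otherwise a constant mechanism suffices. For the last formula, use $c=1-O(\delta)$ and $s-1=(2\delta/\ln2)(1+O(\delta))$. □

For fixed $\delta$ and $n/b\to\infty$, the two bounds differ by the factor $s^2/c$. We do not determine the exact constant in that regime.

The next result shows that Theorem 2 is tight, and that Theorem 1 needs some assumption on the coins. Its proof is in Appendix B.

**Theorem 4.** *Fix $0<\delta<1$. For all $N,b\ge1$ and $0<\xi\le1$, there is an $(\mathcal{LA}(\delta,b),\xi)$-differentially private mechanism for the Hamming weight query on $\{0,1\}^N$ that always reads $O(N+b+\log(1/\xi))$ coins. Under every distribution in the source, its error is at least $t$ with probability $O(e^{-t/\rho})$, where $\rho=2^{O(b)}\xi^{-O(1)}$. The implied constants depend only on $\delta$.*

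### 4.3 Comparisons to prior work

Yao and Li [YL15] treat the smaller source $\mathcal{BCL}(\delta,b)$. In the version cited here, the privacy parameter in their Theorem 2 always exceeds 1. Theorem 3 allows arbitrarily small $\xi$ and look-ahead, and does not rely on their results. Our privacy proofs follow the consistent sampling principle of [DLMV12], which [YL15] adapts: neighboring inputs should give the same output on almost all of the relevant coins. The rounding to a coarse grid in Step 3 also has its counterpart in [DLMV12].

Dodis and Yao [DY15] proved that $(\mathcal{BCL}(\delta,b),\xi)$-differential privacy for Hamming weight queries forces expected error greater than $(1+\delta)^b/(2^9\xi)$, in the form quoted in [YL15, Theorem 5]. For fixed $\delta$, the exponential dependence on $b$ in Theorem 3 is therefore necessary. Their bound restricts the scale of the noise, whereas Theorems 1 and 2 restrict its shape at every scale. The expected number of *fair* coins needed for privacy is studied in [CSV25, GKKM26]. In that setting one counting query needs a number of coins independent of $N$.

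Call a mechanism *periodic* if it depends only on $y$, and adding some fixed $L\ge1$ to $y$ adds $L$ to the output without changing the coins read. The rounded Laplace mechanisms of [DLMV12, YL15] are periodic. Every periodic mechanism satisfies hypothesis (ii) of Theorem 1 for some $n$, since only finitely many inputs need to be checked. So no periodic choice of rounding or truncation gives both exponential tails and pure privacy under look-ahead.

Finally, there is a structural difference between the two sources. Majorities of blocks turn a BCL source into an SV source of larger bias (Appendix A). The look-ahead source supports accurate differential privacy although it has no such reduction.

**Corollary 2.** *Let $0<\delta<1$ and $\delta'<1$. No deterministic procedure that almost surely computes each output bit from finitely many input bits maps every distribution in $\mathcal{LA}(\delta,1)$ into $\mathcal{SV}(\delta')$.*

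*Proof.* Compose such a procedure with the mechanism of [DLMV12] for $\mathcal{SV}(\delta')$, whose properties are recalled in Appendix A. The result is periodic, is purely private for $\mathcal{LA}(\delta,1)$, and has exponential tails. This contradicts Theorem 1 under hypothesis (ii). □

## A Why both bias and look-ahead are needed

We use the following result of [DLMV12]. For every $\delta'<1$ and $\xi>0$ there is an integer $L$ such that the Laplace mechanism of scale $L$, rounded to multiples of $L$ and sampled by their finite-precision arithmetic coding, is $(\mathcal{SV}(\delta'),\xi)$-differentially private.

By construction, this mechanism is periodic. An error of at least $t$ requires the first $\Omega(t/L)-O(1)$ coins to be equal, so it has exponential tails under $\mathcal{SV}(\delta')$. An output at distance $t$ is determined by $O(1+\log L+t/L)$ coins, so the number of coins read also has exponential tails.

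**Proposition 4.** *For each of $\mathcal{BCL}(\delta,b)$ and $\mathcal{LA}(0,b)$, and every $\xi>0$, there is a purely private family with parameter $\xi$, exponential tails under that source, and finite coin cost.*

*Proof.* For $\mathcal{BCL}(\delta,b)$, take majorities of consecutive blocks of $2b+1$ bits. Each block has at least $b+1$ bits that are not intervened. Given the past, the first $b+1$ of them all equal a prescribed value with probability at least $q^{b+1}$. The majorities thus form an SV sequence of bias $1-2q^{b+1}$, to which we apply the mechanism above.

For $\mathcal{LA}(0,b)$, let $0<\xi'\le1$ satisfy $(1+\xi')^3\le1+\xi$. Take majorities of consecutive blocks, where block $i$ has odd length $n_i=\Theta(b^2i^4/\xi'^2)$. The blocks of $X$ are independent and uniform. For either value $v$, the event that block $i$ has majority $v$ after *every* choice of at most $b$ flips has probability $1/2-O(b/\sqrt{n_i})$. The event that this holds after *some* choice has probability $1/2+O(b/\sqrt{n_i})$.

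Since $\sum_i i^{-2}$ converges, a suitable constant in $n_i$ ensures that every finite sequence of majorities has probability within a factor $1+\xi'$ of uniform. Running the mechanism above on the majorities, with parameter $\xi'$, gives privacy ratio at most $(1+\xi')^3$ and exponential tails. The coin cost is finite because $k$ majorities use $O(b^2k^5/\xi'^2)$ coins. □

## B Proof of Theorem 4

Put $P=p+q/2$. Choose an integer $\Gamma\ge8$ such that $\omega=2^{1/\Gamma}$ satisfies $\omega P<1$, and let $f=\Gamma b+1$. Choose integers $k_0=O(b)$ and $n=O(N+b)$ with $k_0\ge f$, $n\ge k_0+N+2f$, and
$$\sum_{i\ge k_0}3ie^{-i/8}<1,\qquad\sum_{i\in\mathbb Z}\omega^{f-k_0-|i|/2}\le\frac12,\qquad(\omega P)^{n-2f}\le\frac12q^{k_0+N+f}.\tag{9}$$

There are strings $\mathbf c_0,\dots,\mathbf c_N\in\{0,1\}^n$ such that
$$\mathrm{dist}_i(\mathbf c_\ell,\mathbf c_{\ell'})\ge i/4\quad\text{whenever }k_0\le i\le n\text{ and }0<|\ell-\ell'|\le3i.\tag{10}$$
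Indeed, choose them in order. By Hoeffding's inequality and the first part of (9), a uniform $\mathbf c_\ell$ satisfies all constraints involving earlier strings with positive probability.

**The mechanism.** Let $y$ be the true answer, let $L=2^m$, and let $V$ be the integer written by coins $n+1,\dots,n+m$. Put $x=\lfloor(y+V)/L\rfloor\in\{0,\dots,N\}$. Say that $\ell$ *fires at time* $i\le n$ if
$$i-\Gamma\,\mathrm{dist}_i(\mathbf r,\mathbf c_\ell)\ge k_0+|\ell-x|.$$
Select the index that fires at the latest time, breaking ties by the smallest index. If no index fires, select $x$. Output $L$ times the selected index.

**Privacy.** Fix $(X,R)$ as in Definition 2, and inputs $y$ and $y+1$. For both inputs, $x\in\{x_0,x_0+1\}$, where $x_0=\lfloor y/L\rfloor$. Put
$$S_\ell(i)=i-\Gamma\,\mathrm{dist}_i(X,\mathbf c_\ell),\qquad h_\ell=k_0+|\ell-x_0|.$$
For every choice of at most $b$ flips and either value of $x$, the index $\ell$ fires at time $i$ if $S_\ell(i)\ge h_\ell+f$. It does not fire if $S_\ell(i)<h_\ell-f$.

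As in Lemma 1,
$$\mathbb E\big[\omega^{S_\ell(i+1)}\mid X_1,\dots,X_i\big]\le\omega P\,\omega^{S_\ell(i)}.\tag{11}$$
So $\omega^{S_\ell}$ is a nonnegative supermartingale. By the maximal inequality, given $X_1,\dots,X_i$, the process $S_\ell$ reaches a level $h$ at or after time $i$ with probability at most $\omega^{S_\ell(i)-h}$.

Fix $\ell$. Let $\mathcal A$ be the event that $\ell$ is selected for *some* choice of at most $b$ flips of $X_1,\dots,X_n$ and some $x\in\{x_0,x_0+1\}$. Let $\mathcal B$ be the event that $\ell$ is selected for *all* such choices.

*Claim.* Given any prefix of $X$ of length $i\le n$ with $S_\ell(i)\ge h_\ell+f$, the event $\mathcal B$ has probability at least $1/2$.

*Proof.* We have $i\ge S_\ell(i)\ge k_0+|\ell-x_0|$. Let $\ell'\ne\ell$. If $|\ell'-x_0|\le2i$, then (10) gives $S_\ell(i)+S_{\ell'}(i)\le2i-\Gamma i/4\le0$, so $S_{\ell'}(i)\le0$. Otherwise $S_{\ell'}(i)\le i<|\ell'-x_0|/2$.

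In either case, $S_{\ell'}$ reaches $h_{\ell'}-f$ at or after time $i$ with probability at most $\omega^{f-k_0-|\ell'-x_0|/2}$. By (9), with probability at least $1/2$ this happens for no $\ell'\ne\ell$. Then, for all choices, $\ell$ fires at time $i$ and no other index fires at or after that time. □

Letting $X$ follow $\mathbf c_\ell$ from the start gives
$$\Pr[\mathcal B]\ge\tfrac12q^{h_\ell+f}\ge\tfrac12q^{k_0+N+f}.\tag{12}$$
We show that $\Pr[\mathcal A]\le2^{O(b)}\Pr[\mathcal B]$. For $\ell\in\{x_0,x_0+1\}$ this follows from the first inequality in (12).

For any other $\ell$, the event $\mathcal A$ implies that there is a first time $\tau\le n$ with $S_\ell(\tau)\ge h_\ell-f\ge0$. If $\tau\le n-2f$, the next $2f$ bits agree with $\mathbf c_\ell$ with probability at least $q^{2f}$, and then the claim applies. Hence
$$\Pr[\tau\le n-2f]\le2q^{-2f}\Pr[\mathcal B].$$
By the maximal inequality, (11), (9) and (12),
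$$\Pr[n-2f<\tau\le n]\le\mathbb E\big[\omega^{S_\ell(n-2f)}\big]\le(\omega P)^{n-2f}\le\Pr[\mathcal B].$$
Adding the two bounds proves the assertion.

The values of $x$ for $y$ and $y+1$ differ for only one value of $V$. The coins of $V$ come after those that determine $\mathcal A$. By Lemma 1, the probability that exactly one of the two outputs equals $L\ell$ is at most
$$2^bP^m\Pr[\mathcal A]\le2^{O(b)}P^m\Pr[\mathcal B].$$
Both outputs equal $L\ell$ on $\mathcal B$. So some $m=O(b+\log(1/\xi))$ gives $(\mathcal{LA}(\delta,b),\xi)$-differential privacy, using $n+m$ coins.

**Tails.** For any input $y$, again put $x_0=\lfloor y/L\rfloor$. An index $\ell\notin\{x_0,x_0+1\}$ is selected only if $S_\ell$ reaches $h_\ell-f$. This has probability at most $\omega^{-|\ell-x_0|}$. Since $|L\ell-y|\le L(|\ell-x_0|+1)$, the error is at least $t$ with probability $O(\omega^{-t/L})$. This is the claimed bound, with $\rho=L/\ln\omega=2^{O(b)}\xi^{-O(1)}$. □
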